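# The Price of Unwhitened Side Information: Tight Bounds for Warm-Started FedAvg in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-specific side information lets one shared model make personalized predictions in Federated Learning (FL). For rank-$r$ matrix completion with $d$ items and $k$-dimensional side information, Collins et al. proved that warm-started FedAvg converges in $O(dk^{3/2}r\log(1/\epsilon))$ rounds, on the event that its iterates stay regular. The model has only $(d+k)r$ parameters, so one might hope to replace the product of $d$ and $k$ by a sum. We show that this is impossible for FedAvg.

Our example has rank one, identical ratings, and one-hot side information with an arbitrarily small fixed offset. Training starts from the true factors, slightly enlarged. Under every non-increasing step-size schedule, FedAvg needs $\Omega(dk)$ samples to reduce its loss by a fixed factor. This holds when $k$ and the step sizes are at most $\exp(c\sqrt{\log d})$ and each round uses at most $d^{0.99}$ samples.

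We also prove an upper bound from a warm start, with no regularity assumption, that matches this for constant participation and condition number. Finally, for incoherent matrices, a clipping step that each client performs alone replaces $dk$ by $(d+k)r$.

## 1 Introduction

Personalized FL aims to fit each client's data while pooling information across clients. The PerFedSI framework of Collins, Diao, Roosta, Ding and Zhang [1] does this with one shared model, which takes a private vector of side information as an extra input. Its main guarantee concerns matrix completion. From a warm start, FedAvg [2] reaches error $\epsilon$ in $O(dk^{3/2}r\log(1/\epsilon))$ rounds. This bound does not improve with the number $\tau$ of local steps. It also applies only on a regularity event whose probability is not estimated.

The true dependence on $k$ matters because $k$ measures how weak the side information is. Parameter counting suggests that about $(d+k)r$ samples should suffice. So does the theory of ordinary matrix completion, where gradient methods keep their iterates incoherent without projection [3, 4].

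The federated problem, however, has a special feature. Centralized analyses such as [5, 6] work with orthonormal side information. In [1] the side information stays with the clients, and its second moment is only assumed to be well conditioned. We show that an arbitrarily small fixed departure from isotropy can cost FedAvg a full factor of $k$. Appendix A discusses related work. Our contributions are:

- **A lower bound for FedAvg.** On a perfectly incoherent rank-one instance with a balanced, incoherent warm start, FedAvg needs $\Omega(dk)$ samples in the parameter range stated in the abstract. Gradient noise unbalances the two factors by an amount proportional to the step size. This cancels the gain from taking larger steps.
- **A matching upper bound.** From a warm start, with a constant number of clients per round, FedAvg converges in $O(\kappa(k+dk/\tau)\log(\kappa/\epsilon))$ rounds, where $\kappa$ is the condition number. This holds for every rank and assumes nothing about the later iterates. The best exponent of $k$ in the bound of [1] is therefore exactly $1$.
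- **A local repair.** For incoherent matrices, client-side clipping reduces this to $O(\kappa(k+(d+k)r/\tau)\log(\kappa/\epsilon))$ rounds. The lower bound is thus a limitation of the algorithm.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a pair $W=(U,V)$, $\|W\|^2=\|U\|^2+\|V\|^2$. The all-ones vector is $\mathbf 1$, and logarithms are natural. Symbols introduced in an appendix are local to it.

## 2 Federated Matrix Completion with Side Information

We use the model of [1]. There are $M$ clients. Client $m$ holds $z_m\in\mathbb R^k$ and has ratings $M_*z_m\in\mathbb R^d$, where $M_*$ has rank $r$. The nonzero singular values of $M_*$ are $\sigma_1\ge\dots\ge\sigma_r$, and $\kappa=\sigma_1/\sigma_r$. Given a compact SVD $M_*=X_*\Sigma Y_*^\top$, the *balanced factorization* is $W_*=(U_*,V_*)=(X_*\Sigma^{1/2},Y_*\Sigma^{1/2})$. The loss of $W=(U,V)\in\mathbb R^{d\times r}\times\mathbb R^{k\times r}$ is

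$$\mathcal L(W)=\frac1{2M}\sum_{m=1}^M\|(UV^\top-M_*)z_m\|^2 .$$

**Assumption 2.1** (Assumption 3.2 of [1]). The matrix $S=\frac1M\sum_m z_mz_m^\top$ satisfies $c_z^{-1}I\preceq S\preceq c_zI$, and $\max_m\|z_m\|^2\le\mu_zk$.

**Algorithm.** In round $j=0,1,\dots$, the server draws $C$ clients independently and uniformly and sends them $W_j$. Each client takes $\tau$ local steps. In a step it draws a fresh uniform item $i$, computes $a=V^\top z_m$ and $\rho=e_i^\top(Ua-M_*z_m)$, and updates

$$(U,V)\leftarrow(U,V)-\eta_j\,\rho\,\big(e_ia^\top,\ z_me_i^\top U\big).\tag{1}$$

The server averages the $C$ results to obtain $W_{j+1}$. Thus $T$ rounds use $C\tau T$ samples.

In *clipped FedAvg* with radii $(\alpha,\beta)$, client $m$ also projects onto the convex set

$$\mathcal K_m=\{(U,V):\ \max_i\|U^\top e_i\|\le\alpha,\ \|V^\top z_m\|\le\beta\}$$

on receiving the model and after each step. The projection shortens the long rows of $U$ and subtracts $(1-\beta/\|a\|)_+\,z_ma^\top/\|z_m\|^2$ from $V$. It uses no other client's side information.

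## 3 Theoretical Analysis

**Example 3.1** (Shifted one-hot side information). Fix $\theta,\delta\in(0,1/4]$ and let $k\ge4$. Put

$$u_*=\mathbf 1/\sqrt d,\qquad v_*=\mathbf 1/\sqrt k,\qquad M_*=u_*v_*^\top,\qquad g=(e_1-e_2)/\sqrt2\in\mathbb R^k .$$

Split the clients into $k$ equal groups, and give group $l$ the side information $z=\sqrt k\,e_l+\theta g$. Start from $W_0=(1+\delta)(u_*,v_*)$.

Every client has the same ratings $u_*$, and $r=\kappa=1$. Since $S=(I+\theta gv_*^\top)(I+\theta v_*g^\top)$, Assumption 2.1 holds with $c_z=(1-\theta)^{-2}$ and $\mu_z=2$. The start is balanced, has the correct subspaces, and gives all clients the same loss.

The following statements are informal. Their formal versions and proofs are in Appendices B and C.

**Theorem 3.2** (Lower bound, informal). *Let $d$ be large and $n=\exp(c\sqrt{\log d})$, where $c=c(\theta,\delta)>0$. Suppose that $k\le n$ and $C\tau\le d^{0.99}$. Run FedAvg on Example 3.1 with any deterministic step sizes $n\ge\eta_0\ge\eta_1\ge\dots>0$. With probability at least $1-1/n$, for every $\epsilon\in[1/n,10^{-8}]$, reaching $\mathcal L(W_T)\le\epsilon\mathcal L(W_0)$ requires*

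$$T=\Omega\Big((\theta\delta)^4\,\frac{dk}{C\tau}\log\frac1\epsilon\Big).$$

**Theorem 3.3** (Upper bounds, informal). *Suppose that Assumption 2.1 holds, that $c_z,\mu_z,C$ are constants, and that $\|W_0-W_*\|\le c\sqrt{\sigma_r}$ for a small enough constant $c$. For a suitable constant step size, $\mathcal L(W_T)\le\epsilon\mathcal L(W_0)$ holds with probability at least $0.9$ in each of the following cases.*

*(a) FedAvg is run for $T=O\big(\kappa\,(k+dk/\tau)\log(\kappa/\epsilon)\big)$ rounds.*

*(b) The ground truth satisfies $\max_i\|U_*^\top e_i\|^2\le\mu r\sigma_1/d$ and $\max_m\|V_*^\top z_m\|^2\le\mu r\sigma_1$, and clipped FedAvg with suitable radii is run for $T=O\big(\kappa\,(k+\mu r(d+k)/\tau)\log(\kappa/\epsilon)\big)$ rounds.*

**The price of weak side information.** Consider Example 3.1 with small fixed $\delta$, constant $C$ and $\tau$, and $k,\epsilon$ as in Theorem 3.2. FedAvg then needs $\Theta(dk\log(1/\epsilon))$ samples, while clipped FedAvg needs $O(d\log(1/\epsilon))$. The permitted values of $k$ exceed every power of $\log d$. Hence no guarantee of the form $dk^{1-\gamma}\,\mathrm{poly}(r,\mu,\kappa,\log d)\log(1/\epsilon)$ with $\gamma>0$ can hold for these step sizes.

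**Remark 3.4** (The additive $k$ is also needed). Take $\theta=0$ and $k$ even. Start from $u_*$ and a vector $v$ whose entries are $(1\pm\delta)/\sqrt k$, half with each sign. After $T\le k/(4C)$ rounds, at least $k/4$ entries of each kind are unchanged. So for every $\tau$,

$$\mathcal L(W_T)\ge\tfrac18\min_u\sum_\pm\|(1\pm\delta)u-u_*\|^2=\frac{\delta^2}{4(1+\delta^2)}\ge\tfrac13\mathcal L(W_0).$$

**Remark 3.5** (The warm start). In [1] the start satisfies $\mathcal L(W_0)\le c_0\sigma_r^2$. By [7, Lemma 5.14], if $M_0$ has rank $r$ and $\|M_0-M_*\|_2\le\sigma_r/2$, then the balanced factorizations of $M_0$ and $M_*$, after an orthogonal alignment, are within squared distance $\frac{2}{\sqrt2-1}\|M_0-M_*\|^2/\sigma_r$. For small $c_0$, one SVD at the server therefore gives the start that Theorem 3.3 requires.

**Conclusion.** For well-conditioned problems and constant participation, the guarantee of [1] improves to order $k+dk/\tau$ rounds per constant-factor reduction in loss. Neither term can be removed for FedAvg, but clipping turns the product into a sum on incoherent instances. Theorem 3.2 does not cover $k$ polynomial in $d$, increasing or adaptive step sizes, or random or deliberately unbalanced starts. We also do not claim that the dependence on $\kappa$ is optimal.

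## A Related Work

**Matrix completion.** The closest result is Theorem 3.3 of [1]. For ordinary online matrix completion, Jin, Kakade and Netrapalli [3] use supermartingales to show that warm-started SGD stays incoherent and needs nearly linearly many samples. In the asymmetric case they rebalance after each step. Centralized inductive matrix completion is studied in [5, 6, 8]. Yang and Ma [6] assume orthonormal features and project onto a set defined by all of the features. They ask whether this projection is needed for their offline algorithm. Our lower bound concerns a different algorithm and non-orthonormal features, and does not address that question.

**Noise and balance.** Gradient flow conserves $U^\top U-V^\top V$ [9]. Gradient noise breaks this law and can favor unbalanced solutions [10]. We quantify the imbalance created during a transient on noiseless data and turn it into a lower bound that is uniform in the step size. Describing online SGD by an ODE for summary statistics, with a correction for noise, follows [11, 12]. We need a non-asymptotic version that allows $k$ and the step size to grow. The obstacle is the heavy tails that multiplicative noise creates [13].

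**Local SGD.** Convergence under interpolation is studied in [14], and oracle lower bounds in [15]. These results concern general function classes. Our drift estimate is of the usual kind [16]. Enforcing only the sampled client's constraint follows random projection methods [17], and the confinement argument in Appendix C adapts Łojasiewicz's finite-length argument.

## B The Lower Bound

### B.1 Further Background

We work on Example 3.1 and write $\langle\cdot\rangle$ for the average over clients. For a model $(u,v)$, define

$$Q=\|u\|^2,\quad R=u^\top u_*,\quad X=Q-R^2\ge0,\quad a=z_m^\top v,\quad \bar a=\langle a\rangle,\quad A=\langle a^2\rangle .$$

Then $\ell:=2\mathcal L=QA-2R\bar a+1$, and initially $\ell_0=(2\delta+\delta^2)^2<1/3$. We call $y=(Q,R,v)$ the *state*.

Put $\lambda=\eta_j/C$ and $\rho=u_ia-d^{-1/2}$. Taken alone, a sample $(m,i)$ would change the server's state by

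$$\big(-2\lambda\rho au_i+\lambda^2\rho^2a^2,\ \ -\lambda\rho a\,d^{-1/2},\ \ -\lambda\rho u_iz_m\big).\tag{2}$$

The mean of (2) is $(\lambda/d)f(y)$, where $\dot y=f(y)$ is the system

$$\dot Q=-2(QA-R\bar a)+\nu,\qquad \dot R=\bar a-RA,\qquad \dot v=-\langle(Qa-R)z\rangle,\tag{3}$$

$$\nu=\lambda\,\big\langle a^2(Qa^2-2Ra+1)\big\rangle .$$

Let $q=C\tau/d$. We assign round $j$ the time interval $[t_j,t_{j+1})$ of length $h_j=q\eta_j/C$, with $t_0=0$. This makes $\lambda$ a non-increasing function of continuous time $t$.

### B.2 Proof Sketch

All clients begin by shrinking their predictions. Because of the shared offset, this moves $v$ a distance of order $\theta\delta$ along $g$. Groups 1 and 2 then have $|a|$ of order $\theta\delta\sqrt k$. Their steps add noise to $u$, which raises $\|u\|^2-\|v\|^2$ to at least a constant times $\lambda k(\theta\delta)^4$.

In (3) this imbalance never decreases. When it is large, $v$ is forced to be small, and the noise in $u$ is removed at a rate inversely proportional to the imbalance. Time advances by $\lambda/d$ per sample, so $\lambda$ cancels and order $dk$ samples are needed.

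To justify (3), we must show that no single entry of $u$ becomes large. We do this with a moment of order $2+2/\log n$.

### B.3 Formal Theorem Statement and Proof

**Theorem B.1** (Formal). *Fix $\theta,\delta\in(0,1/4]$. There are constants $K,n_0$, depending only on $\theta,\delta$, with the following property. Suppose that*

$$n\ge n_0,\qquad 4\le k\le n,\qquad d\ge n^{K\log n},\qquad C\tau\le d/n^K,$$

*and that the step sizes $n\ge\eta_0\ge\eta_1\ge\dots>0$ are deterministic. Put $N_0=\frac14(\theta\delta/6)^4\,dk$. With probability at least $1-1/n$, FedAvg on Example 3.1 satisfies*

$$\mathcal L(W_T)\ge10^{-4}\exp\Big(-\frac{21\,C\tau T}{N_0}\Big)\mathcal L(W_0)\qquad\text{whenever }C\tau T\le N_0\log n.$$

Theorem 3.2 follows by taking $n=\exp(\sqrt{(\log d)/K})$.

Constants in $O(\cdot)$ below depend only on $\theta,\delta$. We choose a large constant $B$, then $K\ge B$, then $n_0$. Put $\omega=n^{-B}$, and call a quantity *negligible* if its size is at most $n^{O(1)}\omega^{1/4}$. With $T_{\max}=\lfloor N_0\log n/(C\tau)\rfloor$, we have

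$$q\le\omega,\qquad qT_{\max}\le n^2,\qquad t_{T_{\max}}\le n^3.$$

We analyze a *guarded* process. In each local step, the client replaces its current value of $z_m^\top v$ by the nearest point $\hat a$ of $[a-1/n,a+1/n]$, where $a$ is the value at the start of the round. This process equals FedAvg until the guard first changes a value.

Call a model *good* if $\|v\|^2\le3$, $Q\le n^6$ and $\max_iu_i^2\le\omega$. The model $W_0$ is good. Let $\varsigma$ be the first $j$ for which the guarded iterate $W_j$ is not good, capped at $T_{\max}$. Let $\tilde y$ be the piecewise linear path that starts at $y_0$ and has slope $f(y_j)$ on $[t_j,t_{j+1})$.

**Lemma B.2** (Tracking). *Outside an event of negligible probability, the following hold.*

*(a) The guard is inactive in all rounds $j<\varsigma$.*

*(b) The difference $y_j-\tilde y(t_j)$ is negligible for all $j\le\varsigma$.*

*(c) On $[0,t_\varsigma]$, the path $\tilde y$ has size $n^{O(1)}$ and satisfies (3) and $X\ge0$ up to negligible errors.*

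*Proof.* Condition on a round that starts from a good model. Let $N_i$ count the samples of item $i$ in this round, over all clients, and let $b_i=|u_i|+d^{-1/2}$ at the start of the round. Since $|\hat a|\le n$ and $\eta_j\le n$, a local step on item $i$ multiplies $|u_i|+d^{-1/2}$ by at most $n^4$. For a large absolute constant $c$, put

$$Y=\sum_{i:N_i\ge1}b_i^2n^{cN_i},\qquad Y_2=\sum_{i:N_i\ge2}b_i^2n^{cN_i}.$$

By (1), each client's value of $z_m^\top v$ moves by at most $Y$ during the round. Likewise, $\|y_{j+1}-y_j\|\le Y$.

Compare $y_{j+1}-y_j$ with the sum of (2) over the round's samples. An item with $N_i=1$ contributes exactly (2) with $\hat a$ in place of $a$. Its error is at most $n^{O(1)}b_i^2|\hat a-a|\le n^cb_i^2Y$. The items with $N_i\ge2$ contribute a total error of at most $Y_2$. Hence

$$\|\mathbb E[y_{j+1}-y_j]-h_jf(y_j)\|\le\mathbb E[Y^2+Y_2].$$

Union bounds give $\Pr(N_i\ge l)\le q^l$, and $\Pr(N_i\ge l,N_{i'}\ge l')\le q^{l+l'}$ for $i\ne i'$. Summing the resulting geometric series,

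$$\mathbb E[Y^2+Y_2]\le n^{O(1)}\Big(q\sum_ib_i^4+q^2\Big(\sum_ib_i^2\Big)^2+q^2\sum_ib_i^2\Big)\le n^{O(1)}q\omega .$$

Here we used $b_i^2\le4\omega$ and $\sum_ib_i^2\le2Q+2$. The total over all rounds before $\varsigma$ is at most $n^{O(1)}\omega$.

The guard can act only if $Y\ge1/n$, so Markov's inequality gives (a). The stopped difference $y_j-\tilde y(t_j)$ is the sum of a bias of size $n^{O(1)}\omega$ and a martingale with second moment at most $n^{O(1)}\omega$. Doob's inequality gives (b). Near good states, $f$ and its derivative have size $n^{O(1)}$, and $h_j\le n\omega$. This gives (c). ∎

Define $\phi(t)=(d/N_0)\int_0^t\lambda^{-1}$. Then $\phi(t_T)=C\tau T/N_0\le\log n$ for $T\le T_{\max}$.

**Lemma B.3** (The path is slow). *On the event of Lemma B.2, the path $\tilde y$ satisfies the following on $[0,t_\varsigma]$, up to negligible errors.*

*(a) $\|v\|^2\le2$ and $Q\le n^6/2$.*

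*(b) $\ell(t)\ge\ell_0\,e^{-8-21\phi(t)}$.*

*(c) $\int_0^t\lambda\langle a^4\rangle=O(\log n)$.*

*Proof.* We suppress negligible additive errors. They are only multiplied by quantities of size $n^{O(1)}$, integrated over a time at most $n^3$, or propagated by decaying integrating factors. They therefore remain negligible.

*Step 1: Basic bounds.* Since $R^2\le Q$, we have $Qa^2-2Ra+1\ge(\sqrt Q|a|-1)^2$. So $\nu\ge0$, and $J(t)=\int_0^t\nu$ is non-decreasing. From (3) and the balanced start,

$$\tfrac d{dt}\|v\|^2=-2(QA-R\bar a)\le1-QA,\qquad Q=\|v\|^2+J,\qquad \dot X=-2AX+\nu .\tag{4}$$

The eigenvalues of $S$ lie in $[9/16,25/16]$. Thus $QA>1$ whenever $\|v\|^2\ge2$, and it follows that

$$\|v\|^2\le2,\qquad A\le\min(4,\,1.6Q),\qquad\int_{t'}^tQA\le2+t-t' .\tag{5}$$

Also $\nu\le4n^2\ell\le8n^2(QA+1)$. So $J\le16n^2(1+n^3)$, which proves (a).

Differentiating the loss gives

$$\dot\ell=\nu A-2\big(XA^2+(RA-\bar a)^2\big)-2\|\dot v\|^2 .$$

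The bracket lies in $[0,A\ell]$. Moreover $\langle(Qa-R)^2\rangle=Q\ell-X$, so $\|\dot v\|^2\le1.6\,Q\ell$. Introduce the clock $s(t)=\int_0^tQ$. We obtain

$$\ell\ge X/Q,\qquad \ell_0e^{-7s}\le\ell\le\ell_0+4J .\tag{6}$$

Division by $Q$ is safe because $Q\ge1/20$. Otherwise the last bound would give $\ell\le1/3+1/5$, whereas $\ell\ge1-2\sqrt{QA}\ge1-3Q\ge0.85$.

*Step 2: The factors become unbalanced.* Write $v=pv_*+bg+w$ with $w\perp v_*,g$. By (3), $\dot w=-Qw$, so $w=0$. Hence

$$a=\bar a+b\chi,\qquad \bar a=p+\theta b,$$

where $\chi=\pm\sqrt{k/2}$ on groups 1 and 2, and $\chi=0$ on the other groups.

We have $Qa^2-2Ra+1\ge Q(a-R/Q)^2$. The product $a(a-R/Q)$ is a quadratic in $\chi$ with leading coefficient $b^2$. As $\chi$ is symmetric,

$$\nu\ge\lambda Q\,b^4\operatorname{Var}(\chi^2)=\lambda Q\,b^4(k/2-1)\ge\lambda Q\,b^4k/4 .\tag{7}$$

Suppose that $s$ reaches $1$, at time $t^\circ$. Using primes for $d/ds$, equation (3) gives

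$$p'=-p-\theta b+R/Q,\qquad b'=\theta p'-b,\qquad p(0)=1+\delta,\quad b(0)=0 .$$

Let $\mathcal B=\int_0^1|b|\,ds$. When $p\ge1$, we have $R/Q\le Q^{-1/2}\le1$. It follows that $p(s)\le1+\delta e^{-s}+\theta\mathcal B$ for $s\le1$. Therefore

$$b(s)=\theta\big(p(s)-p(0)\big)-\int_0^sb\ \le\ -\theta\delta(1-e^{-s})+(1+\theta^2)\mathcal B .$$

Integrating over $[0,1]$ gives $(2+\theta^2)\mathcal B\ge\theta\delta/e$, so $\mathcal B\ge\theta\delta/5.7$. By (7), Jensen's inequality and the monotonicity of $\lambda$,

$$J(t^\circ)\ge\tfrac14\lambda(t^\circ)\,k\,\mathcal B^4\ge1.2\,\Lambda,\qquad\text{where }\Lambda:=\lambda(t^\circ)N_0/d .\tag{8}$$

*Step 3: Imbalance slows learning.* While $s\le1$, equations (5) and (6) give $\int_0^tA\le1.6$ and $\ell\ge e^{-7}\ell_0$.

Now let $t>t^\circ$. Monotonicity of $\lambda$ gives $t-t^\circ\le\Lambda\phi(t)$. If $\Lambda<1$, then $\int_{t^\circ}^tA\le4\phi$. If $\Lambda\ge1$, then $Q\ge\Lambda$ after $t^\circ$, and (5) gives $\int_{t^\circ}^tA\le2+\phi$. In all cases,

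$$\int_0^tA\le4+4\phi(t).\tag{9}$$

If $J(t)\ge1$, then (4) and (9) give $X(t)\ge J(t)e^{-8-8\phi}$ and $Q(t)\le3J(t)$. Hence $\ell\ge\frac13e^{-8-8\phi}$.

If $J(t)<1$, then $\Lambda<1$ by (8), and $Q\le3$ up to time $t$. So $s\le1+3\phi$, and $\ell\ge\ell_0e^{-7-21\phi}$. This proves (b).

*Step 4: The fourth moment.* Since $(\sqrt Q|a|-1)^2\ge Qa^2/2-1$,

$$\lambda\langle a^4\rangle\le2\nu/Q+2\lambda A/Q .$$

From $Q\ge(1+J)/21$ we get $\int\nu/Q\le21\log(1+J)=O(\log n)$.

For the second term, note that $\|v'\|=O(1)$. So there is a constant $s_0>0$ such that $\bar a\ge1+\delta/2$ and $Q\ge\|v\|^2\ge1$ while $s\le s_0$. At least half of the clients have $a=\bar a$. During this period, therefore,

$$\nu\ge\tfrac\lambda2(\sqrt Q\,\bar a-1)^2\ge\lambda Q\delta^2/8,$$

and so $\lambda A/Q=O(\nu/Q)$. At any later time $t$, we have $Q\ge J\ge\lambda(t)\delta^2s_0/8$, and so $\lambda A/Q=O(A)$. Together with (9), this proves (c). ∎

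**Lemma B.4** (No entry becomes large). *Outside a further event of probability at most $1/(2n)$, the model $W_\varsigma$ satisfies $\max_iu_i^2\le\omega$.*

*Proof.* Put $\gamma=1/\log n$ and $\psi(x)=(n^7+x^2)^{1+\gamma}$. Let $\Psi_j=\frac1d\sum_i\psi(\sqrt d\,u_i)$, evaluated at $W_j$.

Consider a round $j<\varsigma$, and let $x$ and $x_+$ be the server's values of $\sqrt d\,u_i$ before and after it. If $N_i=1$, then $x_+=x+\lambda\hat a(1-\hat ax)$, so

$$x_+^2-x^2\le\lambda/2+2\lambda^2\hat a^2+2\lambda^2\hat a^4x^2 .$$

We have $\lambda,|\hat a|\le n$ and $\hat a^4\le8(a^4+n^{-4})$. Hence

$$n^7+x_+^2\le(n^7+x^2)(1+\Gamma),\qquad\Gamma=16\lambda^2a^4+19\lambda n^{-3}.$$

Since $\Gamma\le n^{O(1)}$, our choice of $\gamma$ makes $(1+\Gamma)^\gamma=O(1)$. Thus $\psi(x_+)\le\psi(x)(1+O(\Gamma))$. A union bound over the round's samples gives $\mathbb E[\Gamma\,1_{N_i=1}]\le q\langle\Gamma\rangle$.

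If $N_i=l\ge2$, then $\psi(x_+)\le n^{O(l)}\psi(x)$, and this case has probability at most $q^l$. Therefore $\mathbb E[\Psi_{j+1}\mid W_j]\le e^{\pi_j}\Psi_j$, where

$$\pi_j=O\big(h_j\lambda\langle a^4\rangle+h_jn^{-3}\big)+n^{O(1)}q^2$$

is determined by $W_j$.

By optional stopping and Markov's inequality, $\Psi_\varsigma\le2n\Psi_0\exp(\sum_{j<\varsigma}\pi_j)$ with probability at least $1-1/(2n)$. Lemmas B.2 and B.3(c) give $\sum_{j<\varsigma}\pi_j=O(\log n)$. Hence $(du_i^2)^{1+\gamma}\le d\Psi_\varsigma\le d\,n^{O(1)}$ for every $i$. For large $K$, this yields

$$u_i^2\le d^{-\gamma/2}n^{O(1)}\le n^{O(1)-K/2}\le\omega.\qquad∎$$

*Proof of Theorem B.1.* Lemmas B.2–B.4 hold together with probability at least $1-1/n$. On this event $W_\varsigma$ is good, so $\varsigma=T_{\max}$. The guard never acts, so the process is FedAvg itself. By Lemmas B.2(b) and B.3(b),

$$2\mathcal L(W_T)\ge\ell_0\,e^{-8-21C\tau T/N_0}$$

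for all $T\le T_{\max}$, up to a negligible error. The right side is at least $\ell_0e^{-8}n^{-21}$, and $e^{-8}>3\cdot10^{-4}$. For large $B$ the error is absorbed by lowering $e^{-8}$ to $10^{-4}$. ∎

## C The Upper Bounds

### C.1 Proof Sketch

We track the distance to the set of exact factorizations. Each round reduces its square in proportion to the residuals seen during local training. The same quantity controls client drift and motion along the solution set. This gives a supermartingale that keeps the iterates near $W_*$. Plain FedAvg is handled by choosing radii so large that clipping is unlikely ever to occur.

### C.2 Formal Theorem Statement and Proof

**Theorem C.1** (Formal). *Let Assumption 2.1 hold, and put $\zeta=\mu_zk$. Suppose that $\|W_0-W_*\|\le\delta\sqrt{\sigma_r}$ with $\delta\le1/(20c_z)$. Choose*

$$\alpha\ge2\max_i\|U_*^\top e_i\|,\qquad\beta\ge2\max_m\|V_*^\top z_m\|,\qquad L=9\beta^2+4\zeta\sigma_1,$$

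*and a constant step size*

$$\eta\le\min\Big\{\frac1{\beta^2+\zeta\alpha^2},\ \frac d{100\,\tau L}\Big\}.\tag{10}$$

*For clipped FedAvg there is an event $\mathcal E$ of probability at least $1-20c_z\delta$ such that, for all $T$,*

$$\mathbb E[\mathcal L(W_T)1_{\mathcal E}]\le8c_z^2\kappa\Big(1-\frac{\eta\tau\sigma_r}{16c_zd}\Big)^T\mathcal L(W_0).\tag{11}$$

*If (10) holds with $\alpha=2\sqrt{\sigma_1}$ and $\beta=2\sqrt{\zeta\sigma_1}$, then plain FedAvg satisfies (11) for an event of probability at least $1-20c_z\delta-20C\delta^2$.*

Theorem 3.3 follows by taking equality in (10) and applying Markov's inequality. For part (b), use $\alpha^2=4\mu r\sigma_1/d$ and $\beta^2=4\sigma_1\min(\mu r,\zeta)$.

Put $h=\eta\tau/d$, so that $\sqrt{hL}\le1/10$, and put $\varrho=\sqrt{\sigma_r}/(10c_z)$. For a model $W$, let $\bar W=(\bar U,\bar V)$ be a nearest point of the closed set $\{(U,V):UV^\top=M_*\}$. Write $D=\|W-\bar W\|$ and $F=\|W-W_*\|$, so that $D\le F$.

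**Lemma C.2** (Local geometry). *If $F\le\varrho$, then $\bar W\in\mathcal K_m$ for every $m$, and*

$$\frac{\sigma_rD^2}{4c_z}\le\mathcal L(W)\le2c_z\sigma_1D^2.$$

*Proof.* We have $\|\bar W-W_*\|\le\sqrt{\sigma_r}/5$, and $\bar U,\bar V$ have the same column spaces as $U_*,V_*$. So $\bar U=U_*G$ and $\bar V=V_*G'$ with $\|G-I\|_2,\|G'-I\|_2\le1/5$. This proves $\bar W\in\mathcal K_m$. It also shows that both factors have least singular value at least $\frac45\sqrt{\sigma_r}$.

Write $W-\bar W=(P,Q)$. Minimality of the distance along the curves $(\bar Ue^{xH},\bar Ve^{-xH^\top})$ gives $\bar U^\top P=Q^\top\bar V$. So the inner product of $P\bar V^\top$ and $\bar UQ^\top$ is $\|\bar U^\top P\|^2\ge0$. Therefore

$$\|UV^\top-M_*\|\ge\|P\bar V^\top+\bar UQ^\top\|-\|PQ^\top\|\ge\tfrac45\sqrt{\sigma_r}\,D-\tfrac12D^2\ge\tfrac34\sqrt{\sigma_r}\,D .$$

In the other direction, $\|UV^\top-M_*\|=\|P\bar V^\top+UQ^\top\|\le\frac65\sqrt{2\sigma_1}\,D$. Assumption 2.1 finishes the proof. ∎

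Fix a round that starts at $W$ with $F\le\varrho$, and let $W_+$ be the next server iterate. For one sampled client, write $z$ for its side information and $w_s=(U_s,V_s)$ for its local iterates. Thus $w_0$ is the projection of $W$. Put $a_s=V_s^\top z$ and $\rho_s=U_sa_s-M_*z\in\mathbb R^d$. Taking expectations over the client and its items, define

$$\mathcal D_1=\frac\eta d\sum_{s<\tau}\mathbb E\|\rho_s\|^2,\qquad\mathcal D=\mathbb E\|w_0-W\|^2+\mathcal D_1 .$$

**Lemma C.3** (One round).

*(a) $\mathbb E\|w_s-W\|^2\le4\mathcal D$ for every stopping time $s\le\tau$.*

*(b) $\mathcal D\ge h\,\mathcal L(W)$.*

*(c) For $W'\in\{\bar W,W_*\}$,*

$$\mathbb E\|W_+-W'\|^2\le\big(1+\sqrt{c_zh\mathcal D}\big)\|W-W'\|^2-\mathcal D/2 .$$

*Proof.* Let $W'=(U',V')\in\mathcal K_m$ and $a'=V'^\top z$. On $\mathcal K_m$, the squared norm of the gradient in (1) is at most $\beta^2+\zeta\alpha^2$ times the squared residual. By (10) and non-expansiveness of the projection, conditionally on the past,

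$$\mathbb E\|w_{s+1}-W'\|^2\le\|w_s-W'\|^2+\frac\eta d\Big(\|\rho_s\|^2-2\rho_s^\top\big[2U_sa_s-U'a_s-U_sa'\big]\Big).\tag{12}$$

(a) Take $W'=w_0$. The square bracket equals $(U_s-U_0)(2a_s-a_0)+U_0(a_s-a_0)$. Since $\|U_0\|_2\le\|U\|_2\le2\sqrt{\sigma_1}$, its norm is at most $\sqrt L\,\|w_s-w_0\|$.

Let $x^2=\max_{s\le\tau}\mathbb E\|w_s-w_0\|^2$, where the maximum is over deterministic $s$. Summing (12) and using Cauchy–Schwarz gives, for every stopping time $s\le\tau$,

$$\mathbb E\|w_s-w_0\|^2\le\mathcal D_1+2\sqrt{hL\mathcal D_1}\,x\le\mathcal D_1+\tfrac15\sqrt{\mathcal D_1}\,x .$$

Deterministic $s$ shows that $x\le1.2\sqrt{\mathcal D_1}$. The right side is therefore at most $2\mathcal D_1$, and (a) follows.

(b) Let $a=V^\top z$ and $\rho=Ua-M_*z$, so that $\mathbb E\|\rho\|^2=2\mathcal L(W)$. The vector $\rho_s-\rho=(U_s-U)a_s+U(a_s-a)$ has norm at most $\sqrt L\,\|w_s-W\|$. By Minkowski's inequality and (a),

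$$\sqrt{2h\mathcal L(W)}\le\sqrt{\mathcal D_1}+2\sqrt{hL\mathcal D}\le1.2\sqrt{\mathcal D}.$$

(c) Now $U'a'=M_*z$, so the square bracket in (12) equals $\rho_s+\xi_s$, where $\xi_s=(U_s-U')(a_s-a')$. Let $\xi=(U-U')(a-a')$. Assumption 2.1 gives $\mathbb E\|\xi\|^2\le c_z\|W-W'\|^4/4$. Also,

$$\|\xi_s-\xi\|=\|(U_s-U)(a_s-a')+(U-U')(a_s-a)\|\le\sqrt L\,\|w_s-W\| .$$

The initial projection satisfies $\|w_0-W'\|^2\le\|W-W'\|^2-\|w_0-W\|^2$. Summing (12) and using (a),

$$\mathbb E\|w_\tau-W'\|^2\le\|W-W'\|^2-\mathcal D+2\sqrt{\mathcal D}\Big(\tfrac12\sqrt{c_zh}\,\|W-W'\|^2+\tfrac15\sqrt{\mathcal D}\Big).$$

By convexity, the average $W_+$ satisfies the same bound. ∎

*Proof of Theorem C.1.* Suppose that $F\le\varrho$. If $D=0$, the iterate does not move, so assume $D>0$. Lemmas C.2 and C.3(b) give $\mathcal D\ge h\sigma_rD^2/(4c_z)$. Hence

$$\sqrt{c_zh\mathcal D}\,D^2\le2c_z\mathcal D\,D/\sqrt{\sigma_r}\le\mathcal D/5.$$

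Lemma C.3(c) with $W'=\bar W$ now yields

$$\mathbb E D_+^2\le D^2-\mathcal D/4\le\Big(1-\frac{h\sigma_r}{16c_z}\Big)D^2 .\tag{13}$$

Take square roots in (13), and in Lemma C.3(c) with $W'=W_*$. This gives

$$\mathbb ED_+\le D-\frac{\mathcal D}{8D}\le D-\frac1{16}\sqrt{\frac{h\sigma_r\mathcal D}{c_z}},$$

$$\mathbb EF_+\le F+\frac F2\sqrt{c_zh\mathcal D}\le F+\frac1{20}\sqrt{\frac{h\sigma_r\mathcal D}{c_z}} .$$

So $D_j+F_j$, stopped at the first round $\varsigma$ with $F_\varsigma>\varrho$, is a nonnegative supermartingale. By the maximal inequality,

$$\Pr(\varsigma<\infty)\le2F_0/\varrho\le20c_z\delta .$$

Take $\mathcal E=\{\varsigma=\infty\}$. Iterating (13) for $D_j^2\,1_{j<\varsigma}$ and applying Lemma C.2 at both ends proves (11).

Finally, let $\alpha=2\sqrt{\sigma_1}$ and $\beta=2\sqrt{\zeta\sigma_1}$, and run plain and clipped FedAvg on the same samples. For $j<\varsigma$, the point $W_j$ lies in $\mathcal K_m$ at distance at least $0.9\sqrt{\sigma_1}$ from its boundary. An active projection lands on that boundary. Apply Lemma C.3(a) at the first active projection, capped at $\tau$. Markov's inequality and a union bound show that some client clips in round $j$ with conditional probability at most $5C\mathcal D/\sigma_1$.

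By (13), the expected sum of $\mathcal D$ over all rounds $j<\varsigma$ is at most $4D_0^2\le4\delta^2\sigma_r$. So clipping occurs before $\varsigma$ with probability at most $20C\delta^2$. Remove this event from $\mathcal E$. On what remains, the two algorithms coincide. ∎
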